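# Approximating pathwidth and cutwidth within $O(\sqrt{\log \mathsf{opt}})$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We reduce the approximation of pathwidth in undirected graphs to the approximation of minimum-ratio vertex cuts, losing only a constant factor. Combined with the separator algorithm of Feige, Hajiaghayi and Lee, the reduction finds, in polynomial time, a path decomposition of width $O(p\sqrt{\log (t+1)})$ in any graph of pathwidth $p$ and treewidth $t$. It follows that pathwidth and cutwidth can be approximated within $O(\sqrt{\log \mathsf{opt}})$, matching the best ratio known for treewidth. The best previous ratios were $O(\log n)$ for both problems, and $O(t\sqrt{\log t})$ for pathwidth.

The algorithm rounds a linear program that assigns a fractional bag to every vertex. It charges each separator to a part of these bags that the recursion never uses again, so the depth of the recursion does not enter the ratio.

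## 1 Introduction

A *path decomposition* of a graph $G=(V,E)$ is a sequence of vertex sets, called *bags*, such that every edge has both ends in some bag, and every vertex appears in a nonempty run of consecutive bags. Its *width* is the largest size of a bag minus one. The *pathwidth* $\mathrm{pw}(G)$ is the least possible width. Arranging the bags along a tree instead gives the *treewidth* $\mathrm{tw}(G)\le \mathrm{pw}(G)$. The edge analogue of pathwidth is the *cutwidth* $\mathrm{cw}(G)$, where one orders the vertices so as to minimize the largest number of edges leaving a prefix. These parameters arise in circuit layout, in graph searching, and as bounds on the memory used by dynamic programming.

The classical way to approximate all three is to cut the graph recursively along small separators. For treewidth, this loses only a constant factor beyond the ratio of the separator algorithm [4]. Feige, Hajiaghayi and Lee [9] obtained their $O(\sqrt{\log \mathsf{opt}})$ approximation for treewidth in this way.

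For pathwidth, the same recursion loses a further factor of $\log n$, because a separator stays in the bags while the parts that it separates are laid out. Sometimes this accumulation is unavoidable, as in a complete ternary tree. Sometimes it is pure waste, as in a path. A general graph can mix both behaviors at many scales. The difficulty is to pay for a level of the recursion only when an optimal decomposition pays for it too.

In this paper we show how to do so. The outcome is that pathwidth and cutwidth can be approximated as well as vertex separators can.

### 1.1 Some related work

Recursive partitioning with the algorithm of Leighton and Rao [13] gives an $O(\log^2 n)$ approximation for cutwidth and for pathwidth [13, 4]. The semidefinite methods of Arora, Rao and Vazirani [2], and their extension to vertex cuts [9], reduce this to $O(\log^{3/2} n)$. Bansal, Katzelnick and Schwartz [3] obtained a ratio of $\log^{1+o(1)} n$ by rounding a linear program, and Anand [1] recently obtained $O(\log n)$.

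A second line of work seeks ratios that do not depend on $n$. Groenland, Joret, Nadara and Walczak [10] approximate pathwidth within $O(t\sqrt{\log t})$ in graphs of treewidth $t$. To our knowledge, no ratio polylogarithmic in the optimum has been published.

On the negative side, Wu, Austrin, Pitassi and Liu [15] ruled out constant ratios under the Small Set Expansion hypothesis. Bonnet [5] has since shown that every constant ratio is NP-hard to achieve, for both pathwidth and cutwidth.

### 1.2 Results and techniques

In the *minimum-ratio vertex cut* problem, we are given nonnegative vertex weights $b$. We seek a partition $(A,S,B)$ of the vertices, with no edge between $A$ and $B$, that minimizes
$$\frac{|S|}{b(A\cup S)\, b(B\cup S)}.$$
We prove that a $\gamma$-approximation for this problem on the induced subgraphs of $G$ yields an $O(\gamma)$-approximation for the pathwidth of $G$. For general graphs we obtain the ratio $O(\sqrt{\log(\mathrm{tw}(G)+1)})$. Both statements are in Theorem 4.5, and cutwidth is treated in Section 5. The reduction is deterministic. If the separator algorithm is randomized, the guarantees hold with high probability.

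In Section 2 we introduce a relaxation with one fractional bag $s_v$ for each vertex $v$. Its main constraint says that, among any three vertices, the bag of one separates the other two. This is a fractional form of the three-branch argument for trees [8]. By the minimax theorem, every vertex set then carries a distribution on pairs that is well separated by the bag of *each* of its vertices. This distribution stands in for the two ends of the unknown layout.

Our potential for a set $R$ is $\max_{v\in R}s_v(R)$. We may spend $O(\gamma m)$ vertices to isolate a subset $Q$ of $R$, provided that every bag $s_v$ with $v\in Q$ has mass $\Omega(m)$ in $R\setminus Q$. To guarantee this, we maintain a single-commodity flow of value $m$ that all these bags must cut.

Section 3 develops the tools for using such a flow. The main one is a line embedding obtained from minimum-cost flow duality. It lays out all the heavily loaded vertices at once, however long the flow paths are.

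In Section 4 we show that each remaining piece either has lost enough potential, or receives a new flow of at least twice the value. The costs incurred before the potential drops therefore form a geometric series.

Several standard ideas appear along the way. We represent vertices by intervals on a line, as in [9, Lemma 3.9]. We use well-linked decompositions in the style of [7], and grow a boundary one vertex at a time as in [14]. We also run the rounding inside the ellipsoid method, as in [6]. No attempt is made to optimize constants.

## 2 A linear program for pathwidth

Throughout, $G=(V,E)$ has $n$ vertices and at least one edge, and $\mathrm{tw}=\mathrm{tw}(G)$. We identify a vertex set with the subgraph that it induces. A *measure* $\mu$ is a nonnegative function on vertices, extended by zero where it is undefined. We write $\mu(A)=\sum_{x\in A}\mu(x)$, and call $\mu(V)$ its *mass*.

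### 2.1 Flows and expansion

A *separation* of $H\subseteq V$ is a partition $(A,S,B)$ of $H$ into possibly empty sets, with no edge between $A$ and $B$. A *flow* in $H$ is a nonnegative combination of oriented simple paths in $H$, where single vertices count as paths. Its *source* and *sink* measures record the first and last vertices of these paths. The *load* of a vertex is the total weight of the paths containing it, ends included. The *congestion* is the largest load.

We use Menger's theorem in the following form. Among flows in $H$ with congestion at most 1, source measure at most $\mu$ and sink measure at most $\nu$, the largest value is
$$\min_{(A,S,B)}\ \nu(A)+|S|+\mu(B). \tag{1}$$
An optimal flow and an optimal separation can be found in polynomial time.

A *cell* is a pair $(H,b)$ with $H\subseteq V$ and $b:H\to\{0,\frac1n,\frac2n,\dots,1\}$. Its mass is $b(H)$. Fix an integer $\alpha\ge1$. The cell is *expanding* if every separation of $H$ satisfies
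$$\min\{b(A\cup S),\,b(B\cup S)\}\le \alpha|S|.$$

An *$\alpha$-cut routine* takes a cell, and either correctly reports that it is expanding, or returns a separation with $\min\{b(A),b(B)\}>16|S|$. We assume that such a routine is available. Appendix A constructs it from an algorithm for minimum-ratio vertex cuts.

**Lemma 2.1.** *Let $(H,b)$ be an expanding cell of mass $t$.*

*(a) Any two measures of equal mass that are both at most $b/\alpha$ are joined by a flow in $H$ of congestion at most 1.*

*(b) For every $Z\subseteq H$, all but at most $3\alpha|Z|$ of the mass lies in a single component of $H\setminus Z$.*

*(c) $t\le 6\alpha(\mathrm{tw}+1)$.*

*Proof.* (a) Call the measures $\mu$ and $\nu$. By (1), we need $\mu(A\cup S)\le |S|+\nu(A)$ for every separation. Expansion gives $\mu(A\cup S)\le|S|$ or $\nu(B\cup S)\le |S|$, and either one suffices.

(b) Let $x$ be the mass outside the heaviest component. If that component has mass at least $t/3$, call it $A$. Otherwise, start with $A=\emptyset$ and add components until $b(A\cup Z)\ge t/3$, so that $b(A)\le 2t/3$. Let $B=H\setminus(A\cup Z)$. In both cases $b(A\cup Z)$ and $b(B\cup Z)$ are at least $x/3$. Hence $x\le3\alpha|Z|$.

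(c) Some bag of an optimal tree decomposition of $H$ leaves only components of mass at most $t/2$. Apply (b) to this bag. □

### 2.2 The relaxation

Suppose that $G$ has a path decomposition with bags of size at most $k$. For each vertex $v$, choose a bag $Z_v$ containing $v$. Let $s_v$ be the indicator function of $Z_v$. Let $d_v(x,y)=0$ if $x$ and $y$ lie in the same component of $V\setminus Z_v$, and let $d_v(x,y)=1$ otherwise. We call this an *integral solution*.

The relaxation has variables $s_v(x)$ and $d_v(x,y)=d_v(y,x)$ in $[0,1]$. In the constraints below, the vertices need not be distinct.

**Width constraints.** $s_v(V)\le k$.

**Path constraints.** $d_v(x,x)\le s_v(x)$, and $d_v(x,z)\le d_v(x,y)+s_v(z)$ whenever $yz\in E$. These imply that $d_v(x,y)\le s_v(P)$ for every $x$–$y$ path $P$.

**Triangle constraints.** $d_v(x,z)\le d_v(x,y)+d_v(y,z)$.

**Betweenness constraints.** $d_x(y,z)+d_y(x,z)+d_z(x,y)\ge1$.

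Integral solutions clearly satisfy the first three families. For the last one, suppose that $Z_y$ lies weakly between $Z_x$ and $Z_z$ in the sequence of bags. Then every $x$–$z$ path meets $Z_y$.

We use the betweenness constraints only through the following consequence.

**Lemma 2.2 (Extreme measures).** *Given a feasible solution and a nonempty set $P\subseteq V$, we can compute a probability measure $\pi$ on $P$ such that*
$$\mathbb E_{x\sim\pi}\, d_v(x,z)\ge \tfrac16\qquad\text{for all } v\in P \text{ and } z\in V.$$

*Proof.* Draw $v,x,y$ independently from any distribution on $P$. By symmetry and betweenness, $\mathbb E\,d_v(x,y)\ge\frac13$. The minimax theorem therefore gives a distribution on pairs $(x,y)\in P^2$ with $\mathbb E\, d_v(x,y)\ge\frac13$ for every fixed $v\in P$. It can be found by linear programming. Let $\pi$ be the average of its two marginals, and use $d_v(x,y)\le d_v(x,z)+d_v(y,z)$. □

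### 2.3 Adding valid constraints

For a cell $(H,b)$ of mass $t>0$, let $\Delta_v(b)=\mathbb E\,d_v(x,y)$, where $x$ and $y$ are drawn independently from $b/t$. If the cell is expanding, Lemma 2.1(b) shows that every integral solution satisfies
$$\Delta_v(b)\le \frac{6\alpha}{t}\,s_v(H). \tag{2}$$

We do not know how to separate over these constraints. Instead, the rounding will either succeed or find a *gross violation*. By this we mean an expanding cell and a vertex $v$ for which the left side of (2) exceeds $1/40$ and the right side is below $1/200$.

A gross violation yields a cutting plane with small integer coefficients. Multiply (2) by $100n^2$, round the coefficients on the left down, and round the coefficient on the right up. The new inequality is valid for integral solutions, and its coefficients are polynomial in $n$ and $\alpha$. At the current point, its left side exceeds $2.5n^2-n^2$ and its right side is below $0.5n^2+n$. So it is still violated.

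Until the end of Section 4, we fix a feasible solution of the program in Section 2.2. *The rounding halts if it finds a gross violation, and the statements below describe what happens when it does not.* All constructions take polynomial time.

## 3 Algorithmic framework for rounding

### 3.1 Skeletons

A *skeleton* of $Q\subseteq V$ is a path decomposition of $Q$ in which each bag is partitioned as $X_i\cup Q_i$, and the vertices of $Q_i$ appear in no other bag. The sets $Q_i$ are its *pieces*, and they may be empty. The *cost* of $Q_i$ is $|X_i|$.

Given a skeleton of a piece $Q_i$, we may add $X_i$ to each of its bags and *substitute* the result for the $i$th bag. This gives a skeleton of $Q$, and costs add. We may also *restrict* a skeleton to a subset of $Q$, which increases no cost.

### 3.2 Line embeddings from minimum-cost flows

**Lemma 3.1.** *Let $\sigma,\tau$ be probability measures joined by a flow in $R\subseteq V$ of congestion at most $1/m$, and let $T>m$. We can find a skeleton of $R$ with all costs at most $2T$, and a flow $F$ in $R$ from $\sigma$ to $\tau$ of congestion at most $1/m$, such that:*

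1. *every vertex in a piece has load at most $1/T$;*
2. *every path of $F$ meets every piece in a (possibly empty) subpath.*

*Proof.* Split each $x\in R$ into nodes $x^-$ and $x^+$, with supply $\sigma(x)$ at $x^-$ and demand $\tau(x)$ at $x^+$. Add two arcs from $x^-$ to $x^+$. One has capacity $1/T$ and price 0, and the other has capacity $1/m-1/T$ and price 1. For every edge $xy$, add arcs $x^+y^-$ and $y^+x^-$ of infinite capacity and price 0.

Compute a flow of minimum total price, together with optimal node potentials $p$. By complementary slackness, the increase of $p$ along an arc is at most its price if the arc is not full. It is at least the price if the arc is used.

If $p(x^+)<p(x^-)$, then $x$ carries no flow, and raising $p(x^+)$ to $p(x^-)$ preserves these conditions. So we may associate with each $x$ the interval $I_x=[p(x^-),p(x^+)]$. Call $x$ *long* if $I_x$ has positive length. The conditions have three consequences.

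- Adjacent vertices have intersecting intervals.
- Long vertices have load at least $1/T$, and all other vertices have load at most $1/T$.
- If flow passes from $x$ to $y$, then $I_y$ begins where $I_x$ ends.

Decompose the flow into paths and cycles. The cycles contain no long vertex. Discard them, and let $F$ consist of the paths.

A point of the line that is not an endpoint of any interval lies in at most one interval of each path. Since $F$ has value 1, such a point lies in the intervals of at most $T$ long vertices. Looking slightly to its left and to its right, an arbitrary point lies in the intervals of at most $2T$ long vertices.

The pieces are the components that remain after deleting the long vertices. Each sits at a single point, and this point lies in the intervals of all its neighbors. Scan the endpoints from left to right. At each one, form the bag of long vertices whose intervals contain it, with an empty piece. Then repeat this bag once for each component located there, with that component as the piece. This is the required skeleton.

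Finally, a path that leaves a piece enters a long vertex. It thereby moves strictly to the right, and cannot return. □

### 3.3 Solid cells

Let $(H,b)$ be a cell. The *rank* $\rho_b(Q)$ of a set $Q\subseteq V$ is the largest value of a flow in $H$ that has congestion at most 1, has source measure at most $b$, and ends in $Q$. By (1),
$$\rho_b(Q)=\min\{\,b(A)+|S| : (A,S,B)\text{ is a separation of } H \text{ and } Q\cap B=\emptyset\,\}. \tag{3}$$

The *interior* of the cell is $\{x\in H: b(x)<1\}$. A cell $(H',b')$ is a *subcell* of $(H,b)$ if $H'\subseteq H$, $b'\ge b$ on $H'$, and no interior vertex of $(H',b')$ has a neighbor in $H\setminus H'$. This relation is transitive.

**Lemma 3.2.** *Let $(H',b')$ be a subcell of $(H,b)$.*

*(a) For every $Q\subseteq H'$, we have $\rho_b(Q)\le\rho_{b'}(Q)\le b'(H')$.*

*(b) There is a flow in $H$ of value $\rho_b(H')$ and congestion at most 1, with source measure at most $b$ and sink measure at most $b'$.*

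*Proof.* A path in $H$ can enter $H'$ from outside only at a vertex with $b'=1$. Moreover, $b\le b'$ on $H'$. For (a), take a flow attaining $\rho_b(Q)$, and keep the maximal final segment of each path that lies in $H'$. For (b), take a flow attaining $\rho_b(H')$, and stop each path at its first vertex in $H'$. □

We shall use cells as sinks. If a fractional bag splits the sink, we need much of that bag to lie *outside* the piece under consideration. Expansion guarantees this only for pieces whose rank is a small multiple of $b(H)/\alpha$, which would cost us a second factor of $\alpha$. The following notion avoids that loss.

Set $\eta=1/4000$. A cell $(H,b)$ of mass $t>0$ is *solid* if it is connected and expanding, and every $v\in V$ with $\Delta_v(b)>\frac1{15}$ satisfies
$$\rho_b(Q)+\alpha\, s_v(H\setminus Q)\ \ge\ 2\eta t\qquad\text{for all } Q\subseteq V. \tag{4}$$

**Lemma 3.3.** *Given a connected cell $(H,b)$ of mass $t>0$, we can either verify that it is solid, or find a separation with $\min\{b(A),b(B)\}>8|S|$.*

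*Proof.* Call the cut routine. If it returns a separation we are done, so assume that the cell is expanding. For each $v$ with $\Delta_v(b)>\frac1{15}$, use (1) to find a separation minimizing $b(A)+|S|+\alpha s_v(B)$. If all these minima are at least $2\eta t$, then the cell is solid by (3). Otherwise, we have a vertex $v$ with $\Delta_v(b)>\frac1{15}$ and a separation with
$$b(A)+|S|+\alpha s_v(B)<t/2000.$$

Start with $B'=B$, and repeatedly call the cut routine on $(B',b|_{B'})$. When it returns $(A_i,S_i,B_i)$, name the sides so that $b(A_i)\le b(B_i)$, and replace $B'$ by $B_i$. Stop as soon as $a=\sum_i b(A_i)$ reaches $t/100$. Before that happens,
$$b(B')\ge\left(1-\tfrac1{2000}-\tfrac{17}{16}\cdot\tfrac1{100}\right)t\ge0.98\,t.$$

Suppose that the routine reports expansion at some call. Then
$$\Delta_v(b|_{B'})>\tfrac1{15}-0.04>\tfrac1{40},\qquad \frac{6\alpha\, s_v(B')}{b(B')}<\frac{6}{2000\cdot0.98}<\tfrac1{200}.$$
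This is a gross violation, and the rounding halts.

Otherwise $a$ reaches $t/100$. The last call leaves $b(B')\ge0.98t/(2+\frac1{16})>0.47t$. Also $a\le t/100+b(B')\le1.03\,b(B')$. Put $\mu=\min\{a,b(B')\}\ge t/100$, and consider the separation
$$\Bigl(A\cup\bigcup_i A_i,\ \ S\cup\bigcup_i S_i,\ \ B'\Bigr).$$
Both of its sides have mass at least $\mu$. Its separator has size at most $t/2000+a/16\le \mu/20+1.03\mu/16<\mu/8$. □

**Lemma 3.4 (Decomposition).** *Given a cell $(H,b)$ of mass $t$ and a number $\theta\ge1$, we can find a set $X\subseteq H$ with $|X|\le t+t^2/\theta$, and a family of subcells, such that:*

1. *each subcell has mass at most $t$, and is either solid or of mass at most $\theta$;*
2. *their interiors partition $H\setminus X$, and no edge joins two different interiors.*

*Proof.* We maintain a family of subcells, always replacing a disconnected one by its components. Apply Lemma 3.3 to each member of mass greater than $\theta$. If it returns $(A,S,B)$, replace that member by two cells on $A\cup S$ and $B\cup S$, raising the weights on $S$ to 1 in both.

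Let $a\le a'$ be the masses of the two sides, and let $s=|S|$. Then $1\le s<a/8$. The old mass lies between $a+a'$ and $3a'$, so $a'>\theta/3$. The new masses are $a+s$ and $a'+s$, and both are smaller than the old mass. The sum of the squared masses drops by at least
$$2aa'-2s(a+a')-2s^2\ \ge\ aa'\ \ge\ s\theta.$$
Hence the separators have total size at most $t^2/\theta$, which also bounds the number of splits.

Let $X$ consist of these separators and the vertices that originally had weight 1. Every other vertex lies in exactly one final cell. It is interior there, so that cell contains all its neighbors in $H$. □

In particular, adding $X$ to each interior gives a skeleton of $H$ whose pieces are the interiors, each of cost $|X|$.

## 4 The rounding

Fix a connected set $R\subseteq V$. A set $Q\subseteq R$ is *settled at level $m$* if every $v\in Q$ satisfies
$$s_v(R\setminus Q)\ge\eta m. \tag{5}$$
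It is *certified at level $m$* if we know probability measures $\sigma$ and $\tau$, joined by a flow in $R$ of congestion at most $1/m$, such that every $v\in Q$ satisfies either (5) or
$$\mathbb E\,d_v(x,y)\ge\tfrac1{10}\quad\text{for every coupling $(x,y)$ of $\sigma$ and $\tau$.} \tag{6}$$
Since (6) refers to all couplings, we are free to reroute the flow. The next lemma is the core of the algorithm, and its proof occupies Sections 4.1–4.3.

**Lemma 4.1 (Doubling lemma).** *Let $Q$ be certified at level $m$, where $1\le m\le\mathrm{tw}+1$. We can find a skeleton of $Q$ in which every piece is either*

- *settled at level $m$, with cost $O(\alpha m)$; or*
- *certified at a level $m'$ with $2m\le m'\le \mathrm{tw}+1$, with cost $O(\alpha m')$.*

### 4.1 Cutting along the flow

Apply Lemma 3.1 to the certificate of $Q$, with $T=480\,\alpha m/\eta$. Let $D$ be a nonempty piece of the resulting skeleton of $R$. For $x\in D$, let $b_D(x)$ be $T$ times the weight of the paths of $F$ whose first vertex in $D$ is $x$, rounded up to a multiple of $1/n$. Then $(D,b_D)$ is a cell of mass at most $T+1$.

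**Claim 4.2.** *If $Q'\subseteq Q\cap D$ and $\rho_{b_D}(Q')\le T/20$, then $Q'$ is settled at level $m$.*

*Proof.* From each path of $F$ that meets $Q'$, keep the segment from its first vertex in $D$ to its first vertex in $Q'$. These segments lie in $D$. Scaled by $T$, they form a flow of congestion at most 1 with source measure at most $b_D$. So the paths that meet $Q'$ have total weight at most $1/20$.

Let $v\in Q'$. If $v$ satisfies (5) for $Q$, it also does for $Q'$. Otherwise it satisfies (6). Since $d_v\le1$, the paths that avoid $Q'$ contribute at least $1/20$ to the expected distance between the ends of a path of $F$. By the path constraints and the congestion bound, this contribution is at most $s_v(R\setminus Q')/m$. Thus $s_v(R\setminus Q')\ge m/20\ge\eta m$. □

Apply Lemma 3.4 to each $(D,b_D)$ with $\theta=T/20$. Substitute the resulting skeletons, and restrict to $Q$. We obtain a skeleton of $Q$ with costs $O(T)=O(\alpha m)$. A piece that comes from a subcell of mass at most $T/20$ is settled, by Lemma 3.2(a) and Claim 4.2.

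It remains to refine a nonempty piece $Q_0$ lying in the interior of a solid cell $(H_0,b_0)$ of mass $t_0>T/20$. We record that
$$\eta t_0>24\,\alpha m, \tag{7}$$
and that every $Q'\subseteq Q_0$ with $\rho_{b_0}(Q')\le T/20$ is settled at level $m$.

### 4.2 Choosing the sinks

We look for two nested solid cells $(H,b)$ and $(H',b')$. The inner cell will serve as the sink for vertices outside it. It will itself be cut into parts of small rank, for which the outer cell can serve as the sink.

**Algorithm** FindSinks

1. Set both $(H,b)$ and $(H',b')$ equal to $(H_0,b_0)$.
2. Let $t=b(H)$. In a copy of $(H',b')$, raise the weight of one interior vertex to 1. Apply Lemma 3.4 to this copy with $\theta=\eta t$.
3. If a resulting subcell has an interior $I$ with $\rho_b(I)>\eta t$, make it the new $(H',b')$. If its mass is at least $2t$, make it the new $(H,b)$ as well. Return to step 2.
4. If there is no such subcell, output $(H,b)$ and $(H',b')$, together with the set $X$ and the interiors $I_1,I_2,\dots$ from the last decomposition.

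By Lemma 3.2(a), a subcell chosen in step 3 has mass greater than $\eta t$, so it is solid. Its interior is nonempty, and is strictly smaller than the interior of the previous $(H',b')$. So there are at most $n$ iterations.

Throughout the algorithm, $(H',b')$ is a subcell of $(H,b)$, which is a subcell of $(H_0,b_0)$. Writing $t=b(H)$ and $t'=b'(H')$, we always have
$$t\ge t_0,\qquad \eta t<\rho_b(H')\le t'<2t. \tag{8}$$

From now on these symbols refer to the output. We have $|X|=O(t)$, and $\rho_b(I_i)\le\eta t$ for every $i$. The sets $H_0\setminus H',I_1,I_2,\dots$ partition $H_0\setminus X$, and no edge joins two of them.

The next claim says that the search has not moved to the far side of a small cut.

**Claim 4.3.** *Let $(A,S,B)$ be a separation of $H_0$ with $|S|\le8m$. If $b(A\cup S)\le\alpha|S|$, then $b_0(A\cup S)\le\alpha|S|$.*

*Proof.* Let $b_0,b_1,\dots,b_\ell=b$ be the weights of the successive outer cells. We use downward induction, so suppose that $b_{i+1}(A\cup S)\le\alpha|S|$. By step 3, Lemma 3.2(b) and (7), there is a flow of congestion at most 1 and value greater than $\eta t_0>3\alpha|S|$, with source measure at most $b_i$ and sink measure at most $b_{i+1}$.

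Each path of this flow starts in $B\cup S$, ends in $A\cup S$, or passes through $S$. So its value is at most $b_i(B\cup S)+\alpha|S|+|S|$. It follows that $b_i(B\cup S)>\alpha|S|$. Since the $i$th outer cell is expanding, $b_i(A\cup S)\le\alpha|S|$. □

### 4.3 Choosing the sources

Put $M=\eta t/\alpha$. By (7), (8) and Lemma 2.1(c),
$$24m<M\le\mathrm{tw}+1.$$

Call a measure $\mu$ on $H_0$ *routable* if it is the source measure of a flow in $H_0$ with congestion at most 1 and sink measure at most $b/\alpha$. By (1), this means that every separation of $H_0$ satisfies
$$\mu(A\cup S)\le|S|+b(A)/\alpha. \tag{9}$$
A separation is *tight* if equality holds in (9).

View a separation as a labeling of the vertices by the ordered labels $B<S<A$. The pointwise maximum and minimum of two separations are again separations, and the slack in (9) is a sum of terms depending on one vertex each. Hence, for routable $\mu$, the maximum of two tight separations is tight. So there is a unique largest tight separation, and a minimum cut computation finds it.

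**Algorithm** FindSources

Start with $\mu_0=0$ and $(A_0,S_0,B_0)=(\emptyset,\emptyset,H_0)$. For $j=1,2,\dots$, do the following.

1. If $Q_0\cap B_{j-1}$ is empty, stop. Otherwise, let $\pi_j$ be the measure that Lemma 2.2 gives for this set.
2. Let $\mu_j=\mu_{j-1}+\lambda\pi_j$, where $\lambda\ge0$ is as large as possible subject to $\mu_j$ being routable and having mass at most $M$. Let $r_j$ be the mass of $\mu_j$.
3. If $r_j=M$, call $Q_0\cap B_{j-1}$ the *core*, and stop.
4. Otherwise, let $(A_j,S_j,B_j)$ be the largest tight separation for $\mu_j$, and put $Q_j=Q_0\cap A_j\cap B_{j-1}$.

Since $\pi_j$ is supported in $B_{j-1}$, the previous separation stays tight. So the separations are nested. In step 4, the maximality of $\lambda$ gives a tight separation with $\pi_j(A\cup S)>0$. Hence $B_j\subsetneq B_{j-1}$, and there are at most $n+1$ rounds.

The nested separations give a skeleton of $Q_0$. Its bags are the sets $(S_{j-1}\cup S_j\cup Q_j)\cap Q_0$, with pieces $Q_j$. If a core is created in round $j$, there is one more bag, consisting of the core and $S_{j-1}\cap Q_0$.

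We refine the core by means of $X$. The new pieces are its intersections with $I_1,I_2,\dots$ and with $H_0\setminus H'$. We call the last of these the *outer piece*.

Tightness gives
$$|S_j|\le r_j,\qquad b(A_j)+|S_j|\le\alpha r_j\le\eta t. \tag{10}$$
Thus $Q_j$ has cost at most $2r_j$, and each piece of the core has cost at most $M+|X|=O(\alpha M)$. By (3), (10) and the bound on $\rho_b(I_i)$, every piece $Q'$ other than the outer piece satisfies
$$\rho_b(Q')\le\eta t. \tag{11}$$

**Early pieces are settled.** Suppose that $r_j<8m$. By (10), $b(B_j\cup S_j)\ge(1-\eta)t>\alpha|S_j|$. Expansion of $(H,b)$ then gives $b(A_j\cup S_j)\le\alpha|S_j|$. By Claim 4.3, the same bound holds for $b_0$. Therefore
$$\rho_{b_0}(Q_j)\le(\alpha+1)|S_j|\le16\,\alpha m\le T/20,$$
and $Q_j$ is settled at level $m$.

**All other pieces are certified.** Let $Q'$ be either a piece $Q_j$ with $r_j\ge8m$, or a piece of a core created in round $j$. Write $r=r_j$, so that $8m\le r\le M$. Define
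$$m'=\frac r4,\qquad \sigma'=\frac{\mu_j}{r},\qquad \tau'=\begin{cases}b'/t'&\text{if $Q'$ is the outer piece,}\\ b/t&\text{otherwise.}\end{cases}$$

We first route $\mu_j$ to $r\tau'$ with congestion at most 4. By routability, $\mu_j$ can be sent with congestion at most 1 to some measure $\nu\le b/\alpha$. If $Q'$ is not the outer piece, then $r\tau'\le b/\alpha$, and Lemma 2.1(a) completes the flow.

For the outer piece we have $r=M$. By (8) and Lemma 3.2(b), a scaled flow of value $M$ and congestion at most 1 joins some $\nu_1\le b/\alpha$ to some $\nu_2\le b'/\alpha$. Lemma 2.1(a) joins $\nu$ to $\nu_1$ in $H$. It also joins $\nu_2$ to $M\tau'$ in $H'$, because $t'>\alpha M$. Concatenate the four flows and shortcut the resulting walks.

In both cases, dividing by $r$ gives a flow in $R$ from $\sigma'$ to $\tau'$ of congestion at most $1/m'$.

Now let $v\in Q'$. This vertex belongs to each of the sets $Q_0\cap B_0,\dots,Q_0\cap B_{j-1}$, and $\sigma'$ is a convex combination of $\pi_1,\dots,\pi_j$. Hence
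$$\mathbb E_{x\sim\sigma'}\,d_v(x,z)\ge\tfrac16\qquad\text{for every } z\in V.$$
Let $\Delta$ denote $\Delta_v(b')$ if $Q'$ is the outer piece, and $\Delta_v(b)$ otherwise. There are three cases.

- *$\Delta\le\frac1{15}$.* Some $z$ has $\mathbb E_{y\sim\tau'}\,d_v(y,z)\le\frac1{15}$. By the triangle constraints, every coupling of $\sigma'$ and $\tau'$ has expected distance at least $\frac16-\frac1{15}=\frac1{10}$. So (6) holds.
- *$\Delta>\frac1{15}$, and $Q'$ is not the outer piece.* By (4) and (11), $s_v(H\setminus Q')\ge\eta t/\alpha=M$. So (5) holds for $Q'$ at level $m'$.
- *$\Delta>\frac1{15}$, and $Q'$ is the outer piece.* Apply (4) to $(H',b')$ and the empty set. This gives $s_v(H')\ge2\eta t'/\alpha\ge\eta M$. Since $H'\subseteq R\setminus Q'$, again (5) holds at level $m'$.

Thus $Q'$ is certified at level $m'$, and $2m\le m'\le\mathrm{tw}+1$.

Finally, substitute these skeletons for the pieces $Q_0$ of Section 4.1. This adds $O(\alpha m)$ to each cost, and completes the proof of Lemma 4.1. □

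### 4.4 Analysis of the algorithm

For nonempty $R\subseteq V$, let $\varphi(R)=\max_{v\in R}s_v(R)$. The width constraints give $\varphi(R)\le k$. We run the following procedure on each component of $G$.

**Algorithm** Layout$(R)$, for nonempty connected $R$

1. Let $\sigma$ be the measure that Lemma 2.2 gives for $R$, and let $\tau$ be the point mass at any vertex of $R$. These certify $R$ at level 1. Start with the skeleton whose only piece is $R$.
2. While some nonempty piece has not been declared settled, apply Lemma 4.1 to it and substitute the result.
3. For each nonempty piece, run Layout on its components, concatenate the outputs, and substitute.

**The width.** In step 2, the levels of nested certified pieces at least double. Summing a geometric series, a final piece at level $m$ has total cost at most $C\alpha m$, for an absolute constant $C$. If this piece is nonempty, it is settled, so each of its components $R'$ satisfies $\varphi(R')\le\varphi(R)-\eta m$. If it is empty, its bag has size at most $C\alpha(\mathrm{tw}+1)$. By induction on $|R|$, every bag produced by Layout$(R)$ has size at most
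$$C\alpha\left(\frac{\varphi(R)}{\eta}+\mathrm{tw}+1\right). \tag{12}$$

**The running time.** A nonempty settled piece is a proper subset of $R$, so each vertex takes part in at most $n$ calls of Layout. Within one call, it lies in $O(\log n)$ of the pieces to which Lemma 4.1 is applied.

The numbers keep polynomial length. Indeed, cell weights are multiples of $1/n$, and each new certificate is computed from vertex sets, cells and the fixed fractional solution alone. Note also that every cell passed to the cut routine has mass at most $T+1$ or $2t+1$, and both are $O(\alpha\cdot\mathrm{tw})$.

**Solving the relaxation.** For $k=1,2,\dots$, run the ellipsoid method [11] on the program of Section 2.2 together with the integer cutting planes of Section 2.3. At a query point, first check the constraints of Section 2.2. If they hold, attempt the rounding. Either it returns a path decomposition and we stop, or it supplies a violated cutting plane.

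For each $k$, after polynomially many queries we either stop or learn that no integral solution exists. So we stop at some $k\le\mathrm{pw}(G)+1$. Together with (12), this proves the following.

**Theorem 4.4.** *Given a graph $G$ and an $\alpha$-cut routine for its cells, one can compute a path decomposition of width $O(\alpha\cdot\mathrm{pw}(G))$ in deterministic time polynomial in $n$ and $\alpha$, counting each call of the routine as one step. The routine is called only on cells of mass $O(\alpha\cdot\mathrm{tw}(G))$.*

Using the two routines of Appendix A, we obtain the main result.

**Theorem 4.5.** *There is a polynomial-time algorithm that, given a graph $G$, finds a path decomposition of width*
$$O\Bigl(\mathrm{pw}(G)\sqrt{\log(\mathrm{tw}(G)+1)}\Bigr).$$
*Moreover, a polynomial-time $\gamma$-approximation for minimum-ratio vertex cuts on the induced subgraphs of $G$, with arbitrary nonnegative weights, yields width $O(\gamma\cdot\mathrm{pw}(G))$ in polynomial time.*

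## 5 Applications

The search number of a graph differs from its pathwidth by at most 2 (see [8]), so Theorem 4.5 approximates it within the same ratio. For cutwidth we use a standard connection with line graphs (compare [12]). It applies equally to hypergraphs, where an edge leaves a prefix if it has vertices both inside and outside the prefix.

**Corollary 5.1.** *The cutwidth of an unweighted graph, multigraph or hypergraph can be approximated in polynomial time within $O(\sqrt{\log(\mathsf{opt}+2)})$. For graphs with nonnegative edge weights, it can be approximated within $O(\sqrt{\log n})$.*

*Proof.* Discard edges with fewer than two vertices, and then isolated vertices. Let $L$ be the intersection graph of the remaining edges.

Given an ordering of the vertices, assign to each $v$ the bag of edges that have a vertex at or before $v$ and a vertex at or after $v$. These bags form a path decomposition of $L$. Every edge in the bag of $v$ leaves the prefix that ends at $v$ or the prefix that ends just before $v$. Hence $\mathrm{pw}(L)+1\le2\,\mathsf{opt}$.

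Conversely, take a path decomposition of $L$. The edges containing a vertex $v$ form a clique of $L$, so some bag $Z_v$ contains all of them. Order the vertices by the positions of these bags. Every edge that leaves the prefix ending at $v$ then belongs to $Z_v$. Applying Theorem 4.5 to $L$ proves the first statement.

In the weighted case, let $W>0$ be the largest weight, so that $\mathsf{opt}\ge W$. Round each weight up to a multiple of $W/n^2$. This adds at most $W$ to any cut, and turns the instance into a multigraph with at most $n^4$ edges. □

By Theorem 4.5, any further improvement for minimum-ratio vertex cuts carries over to pathwidth. We do not know whether a similar reduction exists for directed pathwidth, since our argument uses the symmetry of both the distances and the flows.

## A Appendix

### A.1 A cut routine from minimum-ratio vertex cuts

For a separation $(A,S,B)$ and a measure $b$ of mass $t$, write $\ell_b=\min\{b(A\cup S),b(B\cup S)\}$. The larger of these two quantities lies between $t/2$ and $t$. Hence, if some separation has $\ell_b>\beta|S|$, a $\gamma$-approximation for minimum-ratio vertex cuts returns a separation with
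$$\ell_b>\frac{\beta}{2\gamma}\,|S|. \tag{13}$$

Take $\alpha=\lceil34\gamma\rceil$. If a cell is not expanding, the returned separation has $\ell_b>17|S|$. Since $b\le1$, it then has $\min\{b(A),b(B)\}>16|S|$. The routine returns the separation if this last inequality holds, and otherwise reports that the cell is expanding.

### A.2 A cut routine whose ratio depends only on the treewidth

We use two results of Feige, Hajiaghayi and Lee.

**Theorem A.1** ([9, Theorems 3.12 and 6.4]). *Minimum-ratio vertex cuts, with empty sides allowed, can be approximated in polynomial time within $O(\sqrt{\log q})$ when the weights in the denominator are supported on at most $q\ge2$ vertices. A tree decomposition of width $O(\mathrm{tw}\sqrt{\log(\mathrm{tw}+1)})$ can be found in polynomial time.*

Compute such a tree decomposition of $G$, and let $w\ge2$ be its largest bag size. By Theorem 4.4, we need only handle cells $(H,b)$ of mass $t\le C'\alpha w$, for an absolute constant $C'$. Their supports may be large, so we first move the weight onto a few vertices.

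If two components of $H$ have positive mass, return a separation between them with $S=\emptyset$. Otherwise we may assume that $H$ is connected. If $t\le1$, the cell is expanding, so assume that $t>1$.

Root the tree decomposition. Repeatedly choose a deepest node whose subtree still contains mass greater than 1, put its bag in a set $Z$, and discard the vertices of that subtree. After intersecting $Z$ with $H$, we have $1\le|Z|\le tw$, and every component of $H\setminus Z$ has mass at most 1. Now try to distribute the mass of each such component among its neighbors in $Z$, so that no vertex receives more than 40.

Suppose that this is impossible. By Hall's theorem, there is a nonempty $Z'\subseteq Z$ and a family of components, of total mass greater than $40|Z'|$, all of whose neighbors lie in $Z'$. Divide the family into two groups whose masses differ by at most 1. Each group has mass greater than $16|Z'|$. We return the separation in which $A$ is one group and $S=Z'$.

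Otherwise we obtain a measure $\tilde b$ on $Z$, and a flow from $b$ to $\tilde b$ of congestion at most 41. Every separation then satisfies
$$\ell_{\tilde b}\ge\ell_b-41|S|,\qquad \min\{b(A),b(B)\}\ge\ell_{\tilde b}-41|S|.$$
Run the algorithm of Theorem A.1 with weights $\tilde b$. Its ratio is $\gamma=O(\sqrt{\log(C'\alpha w^2)})$.

If the cell is not expanding, some separation has $\ell_{\tilde b}>(\alpha-41)|S|$. Provided that $\alpha\ge41+114\gamma$, inequality (13) shows that the returned separation has $\ell_{\tilde b}>57|S|$, and hence $\min\{b(A),b(B)\}>16|S|$. As before, we report expansion if this last inequality fails.

The condition $\alpha\ge41+114\gamma$ holds when $\alpha$ is a sufficiently large constant multiple of $\sqrt{\log w}$. Thus we may take $\alpha=O(\sqrt{\log(\mathrm{tw}+1)})$.
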